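# A Short Proof of Global and Superlinear Convergence of the Li–Fukushima Broyden-Like Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained convergence proof for the Broyden-like method with the approximate norm descent line search of Li and Fukushima. As in their theorem, the mapping is continuously differentiable, a prescribed level set of its norm is bounded, and the Jacobian is Lipschitz continuous and nonsingular on that set. One recursion shows that the Jacobian errors along the search directions are square summable, before the iterates are known to converge. One further inequality shows that the method, unless it stops at a solution, converges to a solution Q-superlinearly. For the norm descent variant with positive definite Jacobians, we prove global convergence and show by an example that the rate may be only linear.

**Key words:** Broyden-like method, derivative-free line search, bounded deterioration, global convergence, superlinear convergence

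**AMS subject classification:** 65H10, 90C53

## 1. Introduction

We are concerned with the system of equations

$$F(x)=0, \tag{1.1}$$

where $F:R^n\to R^n$ is continuously differentiable with Jacobian $F'$. Broyden's method [1] replaces $F'$ by a matrix that receives a rank one correction at each iteration. Its local superlinear convergence is classical [2, 4], and explicit local rates are also available [8]. Far from a solution, however, its search direction need not decrease $\|F\|$. Griewank [6] obtained a global result by means of a derivative-free line search. Li and Fukushima [7] then introduced a line search that tolerates small increases of $\|F\|$ and therefore always terminates. Their main result [7, Theorems 2.1 and 2.2] is the global and superlinear convergence of the resulting method.

The proof in [7] extends an estimate of Griewank and proceeds in stages. The secant errors are first shown to vanish on average. A subsequence argument with several cases gives global convergence. A local analysis and a count of the iterations with small error then give an R-linear rate. Finally, this rate is returned to the matrix estimate to obtain the superlinear rate. Burdakov and Kamandi [3] follow the same route for multipoint secant methods, and we know of no shorter argument in the literature.

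Our aim is to prove the result in one pass, for the same algorithm and under the same assumption. The main observation is that the length of a step is bounded by a summable term plus a multiple of its own product with the Jacobian error; see (2.10). When this bound is inserted in the usual Frobenius norm estimate for the update, the product is absorbed by the decrease that the update provides. The Dennis–Moré condition [4] thus holds along the whole sequence, with no prior information on convergence. Averages, subsequences, the counting argument and the intermediate linear rate are no longer needed.

The separate ingredients are standard, and we prove each where it is used. The Frobenius norm estimate goes back to Broyden, Dennis and Moré [2], and to Moré and Trangenstein [9] for the safeguarded update. Bounding steps by the decrease of the residual is familiar from inexact Newton methods [5]. Examining the last rejected steplength is the usual Armijo argument and also occurs in [7]. Our contribution is the way of combining them, principally in Lemma 2.2.

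Section 2 contains the algorithm and the complete proof. Section 3, which is not needed for the main result, treats the second algorithm of [7].

## 2. Convergence of the Approximate Norm Descent Method

We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, and $\|\cdot\|_F$ for the Frobenius norm. The method of [7] is the following.

**Algorithm 1.**

**Step 0.** Fix $\rho,\beta,\bar\theta\in(0,1)$, $\sigma_1,\sigma_2>0$, and numbers $\eta_k>0$ with $\sum_{k=0}^\infty\eta_k\le\eta<\infty$. Start at $k=0$ with any $x_0\in R^n$ and any nonsingular matrix $B_0$.

**Step 1.** If $x_k$ solves (1.1), terminate. If not, put $p_k=-B_k^{-1}F(x_k)$.

**Step 2.** Take $\lambda_k=1$ if

$$\|F(x_k+p_k)\|+\sigma_2\|p_k\|^2\le\rho\|F(x_k)\|. \tag{2.1}$$

Otherwise take for $\lambda_k$ the largest $\lambda\in\{1,\beta,\beta^2,\dots\}$ such that

$$\|F(x_k+\lambda p_k)\|+\sigma_1\|\lambda p_k\|^2\le(1+\eta_k)\|F(x_k)\|. \tag{2.2}$$

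**Step 3.** Put $s_k=\lambda_kp_k$, $x_{k+1}=x_k+s_k$, $y_k=F(x_{k+1})-F(x_k)$ and

$$B_{k+1}=B_k+\theta_k\frac{(y_k-B_ks_k)s_k^T}{\|s_k\|^2}, \tag{2.3}$$

using any $\theta_k\in[1-\bar\theta,1+\bar\theta]$ that leaves $B_{k+1}$ nonsingular. Increase $k$ by one and return to Step 1.

Since $\eta_k\|F(x_k)\|>0$, inequality (2.2) holds for small $\lambda$, so Step 2 is well defined. We use the hypothesis of [7] unchanged.

**Assumption A.** The set $\Omega=\{x\mid\|F(x)\|\le e^\eta\|F(x_0)\|\}$ is bounded, and $F'$ is Lipschitz continuous and nonsingular on $\Omega$.

For the rest of this section we suppose that Assumption A holds. As $\Omega$ is compact, there are $L,m>0$ such that

$$\|F'(x)-F'(y)\|_F\le L\|x-y\|,\qquad \|F'(x)v\|\ge m\|v\|\qquad(x,y\in\Omega,\ v\in R^n). \tag{2.4}$$

A run that terminates has found a solution, so we consider an infinite run. Then $r_k:=\|F(x_k)\|>0$ and $p_k\neq0$ for all $k$.

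The following well-known fact (compare [4, Lemma 3.3]) will be used twice.

**Lemma 2.1** *Let $v_k,w_k,\epsilon_k\ge0$ satisfy $v_{k+1}+w_k\le(1+\epsilon_k)v_k$ for all $k$, and let $\sum\epsilon_k<\infty$. Then, for all $k$,*

$$v_k+\sum_{i<k}w_i\le v_0\prod_{i=0}^\infty(1+\epsilon_i)<\infty.$$

**Proof** The left-hand side $V_k$ satisfies $V_0=v_0$ and $V_{k+1}\le(1+\epsilon_k)V_k$. □

Put $\sigma=\min\{\sigma_1,\sigma_2\}$. Whichever test determines $\lambda_k$, we have

$$d_k:=(1+\eta_k)r_k-r_{k+1}\ge\sigma\|s_k\|^2. \tag{2.5}$$

Lemma 2.1, applied to $r_k$, $d_k$ and $\eta_k$, gives $r_k\le Pr_0$ with $P=\prod(1+\eta_i)$, and

$$\sum_{k=0}^\infty d_k<\infty,\qquad\text{so that}\quad s_k\to0. \tag{2.6}$$

Because the $\eta_i$ are positive, $P<e^\eta$. The iterates therefore lie in the compact subset $\{\|F\|\le Pr_0\}$ of the interior of $\Omega$. Hence there is a $\delta>0$ such that $\Omega$ contains the closed ball of radius $\delta$ about every iterate. Writing $J_k=F'(x_k)$ and integrating $F'$ along a segment, we obtain

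$$\|F(x_k+h)-F(x_k)-J_kh\|\le L\|h\|^2\qquad(\|h\|\le\delta). \tag{2.7}$$

We measure the error of $B_k$, in total and along the search direction, by

$$E_k=B_k-J_k,\qquad a_k=\|E_k\|_F,\qquad \zeta_k=\frac{\|E_kp_k\|}{\|p_k\|}.$$

Step 1 says that $J_kp_k=-F(x_k)-E_kp_k$. Together with (2.4), this gives

$$m\|p_k\|\le r_k+\zeta_k\|p_k\|. \tag{2.8}$$

Together with (2.7), it gives, whenever $0<\lambda\le1$ and $\|\lambda p_k\|\le\delta$,

$$\|F(x_k+\lambda p_k)\|\le(1-\lambda)r_k+\zeta_k\|\lambda p_k\|+L\|\lambda p_k\|^2. \tag{2.9}$$

The next lemma is the main step.

**Lemma 2.2** *Under Assumption A, every infinite run of Algorithm 1 satisfies $\sum_{k=0}^\infty\zeta_k^2<\infty$.*

**Proof** By (2.6), there is a $k_0$ such that $\|s_k\|\le\delta$ for all $k\ge k_0$. Let $k\ge k_0$. Add $\lambda_k$ times (2.8) to (2.9) with $\lambda=\lambda_k$, and use (2.5):

$$m\|s_k\|\le r_k-r_{k+1}+L\|s_k\|^2+2\zeta_k\|s_k\|\le(1+L/\sigma)d_k+2\zeta_k\|s_k\|. \tag{2.10}$$

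With $u_k=s_k/\|s_k\|$, the update (2.3) reads

$$E_{k+1}=E_k(I-\theta_ku_ku_k^T)+R_k,\qquad R_k=\theta_k\frac{(y_k-J_ks_k)u_k^T}{\|s_k\|}+J_k-J_{k+1}.$$

Here $\|R_k\|_F\le3L\|s_k\|$ by (2.4), (2.7) and $0<\theta_k<2$. Since $\|E_ku_k\|=\zeta_k$, expanding the square gives

$$\|E_k(I-\theta_ku_ku_k^T)\|_F^2=a_k^2-\theta_k(2-\theta_k)\zeta_k^2\le a_k^2-\alpha\zeta_k^2,$$

where $\alpha=1-\bar\theta^2>0$. Consequently,

$$a_{k+1}^2\le a_k^2-\alpha\zeta_k^2+6La_k\|s_k\|+9L^2\|s_k\|^2. \tag{2.11}$$

We estimate the term that is linear in $\|s_k\|$ by (2.10). With $c=6L/m$,

$$\begin{aligned}
6La_k\|s_k\|&\le c(1+L/\sigma)a_kd_k+2c\,\zeta_ka_k\|s_k\|\\
&\le c(1+L/\sigma)a_kd_k+\frac{\alpha}{2}\zeta_k^2+\frac{2c^2}{\alpha}a_k^2\|s_k\|^2.
\end{aligned}$$

Insert this in (2.11). Since $\|s_k\|^2\le d_k/\sigma$, and each of $1$, $a_k$, $a_k^2$ is at most $1+a_k^2$, we get

$$(1+a_{k+1}^2)+\frac{\alpha}{2}\zeta_k^2\le(1+Cd_k)(1+a_k^2) \tag{2.12}$$

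with the constant $C=c(1+L/\sigma)+(2c^2/\alpha+9L^2)/\sigma$. As $\sum d_k<\infty$, the claim follows from Lemma 2.1, started at $k_0$. □

Global and superlinear convergence now follow together.

**Theorem 2.1** *Under Assumption A, Algorithm 1 either terminates at a solution of (1.1), or generates a sequence $\{x_k\}$ that converges to a solution $x^*$. In the latter case, $\lambda_k=1$ for all large $k$, and*

$$\lim_{k\to\infty}\frac{\|x_{k+1}-x^*\|}{\|x_k-x^*\|}=0.$$

**Proof** Consider an infinite run. By Lemma 2.2, $\zeta_k\to0$, so (2.8) gives $\|p_k\|\le2r_k/m$ for large $k$. Put $t_k=\min\{1,\lambda_k/\beta\}$. Then $\|t_kp_k\|\le\|s_k\|/\beta\to0$. For large $k$ we may therefore use (2.9) with $\lambda=t_k$, which yields

$$\|F(x_k+t_kp_k)\|+\sigma_1\|t_kp_k\|^2\le(1-t_k+t_k\omega_k)\,r_k, \tag{2.13}$$

where

$$\omega_k=\frac2m\Big(\zeta_k+(L+\sigma_1)\|t_kp_k\|\Big)\to0.$$

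In particular, $t_k$ satisfies (2.2) for large $k$. But if $\lambda_k<1$, then $t_k=\lambda_k/\beta$ is a trial value that failed (2.2). Hence $\lambda_k=t_k=1$ for all large $k$, and (2.13) gives

$$r_{k+1}\le\omega_kr_k. \tag{2.14}$$

By the ratio test, $\sum r_k<\infty$. Since $\|s_k\|\le2r_k/m$ for large $k$, the sequence $\{x_k\}$ converges to some $x^*\in\Omega$, and $F(x^*)=0$. Finally, $F(x_k)=F'(x^*)(x_k-x^*)+o(\|x_k-x^*\|)$ with $F'(x^*)$ nonsingular. Thus $r_k/\|x_k-x^*\|$ stays between two positive constants, and (2.14) gives the stated rate. □

**Remark.** In [7] the limit is called the unique solution of (1.1). Whenever (1.1) has only one solution, Theorem 2.1 gives exactly this statement. Assumption A alone does not imply uniqueness: it holds for $F(x)=x^2-1$ if $0<e^\eta|F(x_0)|<1$, and $\Omega$ then contains both roots.

It does imply that $x^*$ is the only solution in its connected component of $\Omega$, and hence the only solution when $\Omega$ is connected. Indeed, $F$ is a local homeomorphism from the compact set $\Omega$ to the closed ball of radius $e^\eta r_0$ about the origin, and so it is a covering map. As the ball is simply connected, each component of $\Omega$ is mapped onto it bijectively.

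## 3. The Norm Descent Variant

Li and Fukushima also consider a monotone variant for positive definite, possibly nonsymmetric, Jacobians.

**Algorithm 2.** Fix $\sigma_3>0$ and proceed as in Algorithm 1, with one addition after Step 2. If $\|F(x_k+\lambda_kp_k)\|\ge\|F(x_k)\|$, replace $p_k$ by $-F(x_k)$, and replace $\lambda_k$ by the largest $\lambda\in\{1,\beta,\beta^2,\dots\}$ such that

$$\|F(x_k+\lambda p_k)\|+\sigma_3\|\lambda p_k\|^2\le\|F(x_k)\|. \tag{3.1}$$

We call such an iteration a *residual step*.

**Assumption A′.** The set $\bar\Omega=\{x\mid\|F(x)\|\le\|F(x_0)\|\}$ is bounded, and $F'$ is Lipschitz continuous and positive definite on $\bar\Omega$.

Under this assumption, $\|F\|$ has a negative derivative at $x_k$ in the direction $-F(x_k)$, so (3.1) holds for small $\lambda$.

**Theorem 3.1** *Under Assumption A′, every infinite run of Algorithm 2 converges to a solution of (1.1). If it has only finitely many residual steps, the convergence is Q-superlinear.*

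**Proof** The $r_k$ decrease strictly. Hence the iterates with $k\ge1$ lie in the compact subset $\{\|F\|\le r_1\}$ of the interior of $\bar\Omega$. So (2.4)–(2.7) hold for $k\ge1$, with $\bar\Omega$ in place of $\Omega$ and $\sigma=\min\{\sigma_1,\sigma_2,\sigma_3\}$. If there are finitely many residual steps, the proofs of Lemma 2.2 and Theorem 2.1 apply unchanged, since they involve only large $k$.

Suppose that there are infinitely many. Choose $\mu,K>0$ such that $v^TF'(x)v\ge\mu\|v\|^2$ and $\|F'(x)\|\le K$ for $x\in\bar\Omega$, $v\in R^n$. For $\lambda>0$,

$$\|I-\lambda J_k\|\le(1-2\mu\lambda+K^2\lambda^2)^{1/2}\le1-\mu\lambda+K^2\lambda^2/2.$$

By (2.7), at a residual step with $k\ge1$, inequality (3.1) therefore holds as soon as

$$\lambda r_0\le\delta\qquad\text{and}\qquad\lambda\big(K^2/2+(L+\sigma_3)r_0\big)\le\mu.$$

Thus $\lambda_k$ is bounded away from zero on residual steps, and $r_k=\|s_k\|/\lambda_k\to0$ along them. By monotonicity, the whole sequence $\{r_k\}$ tends to zero. It follows that $x_k$ approaches the set of zeros of $F$, which is finite because it is compact and its points are isolated. As $s_k\to0$, the sequence converges to one of these zeros. □

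In [7, Theorem 3.2], the superlinear rate is asserted with no restriction on residual steps. The following example shows that some restriction is necessary.

**Example.** Let $F(x)=x/2$ on $R^2$, so that Assumption A′ holds, and let $e_1,e_2$ be the coordinate vectors. Take $\sigma_3=1$ and $\theta_k=\bar\theta=1/2$. We claim that, for any values of the other parameters, Algorithm 2 has the run

$$x_k=2^{-k}e_1,\qquad B_k=\begin{pmatrix}1/2&1\\2^{-k}&0\end{pmatrix},\qquad k=0,1,\dots.$$

Each $B_k$ is nonsingular. Since $B_ke_2=e_1$, Step 1 gives the direction $-r_ke_2$. This is orthogonal to $x_k$, so every positive steplength increases $\|F\|$, and a residual step is taken. For $\lambda=1$, inequality (3.1) reads $r_k/2+r_k^2\le r_k$, which holds because $r_k\le1/2$. Hence $x_{k+1}=x_k/2$. The update is $B_{k+1}=B_k+\frac12(\frac12I-B_k)e_1e_1^T$, which halves the lower left entry and leaves the others unchanged. This proves the claim, and the run converges only linearly.

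## 4. Final Remark

The convergence theory of Algorithm 1 under Assumption A reduces to the two inequalities (2.12) and (2.13). They also give a little more than Theorem 2.1 states. By (2.12) and Lemma 2.1, the matrices $B_k$ are bounded. Moreover $\sum\omega_k^2<\infty$, so $S=\sum_k(r_{k+1}/r_k)^2$ is finite by (2.14). The arithmetic–geometric mean inequality then gives

$$\|F(x_k)\|\le(S/k)^{k/2}\,\|F(x_0)\|\qquad(k\ge1).$$

This has the form of the known local rate for Broyden's method [8], although here the constant $S$ depends on the run.
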